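\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\VSTAT}{VSTAT}
\DeclareMathOperator{\poly}{poly}

\title{Riemann-Lebesgue Graphs:\\ Regression Is Easy When Its Level Sets Are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function can be complicated while each of its level sets is simple. We prove that simple level sets are enough for efficient estimation. Suppose the level sets of $f$ lie in any class that is efficiently learnable from statistical queries under every distribution. Then $f$ can be estimated in quasi-polynomial time, under every design and every unknown independent noise of bounded variance. If the level sets are halfspaces on an arbitrary subset of $\R^d$, the time is polynomial, and $d^{O(1)}\eps^{-5}$ observations, up to logarithms, give $L_2$ error $\eps$. No margin or continuity is assumed, and the exponent $5$ is optimal in the statistical query model. Using the response nonlinearly is essential: already for halfspaces, exponentially many or exponentially accurate queries are needed if the queries are linear in the response, as the statistics of CART are. In this sense, under Gaussian noise, two fixed cuts of the response suffice and one does not.
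\end{abstract}

\section{Introduction}

CART \cite{cart} and Random Forest \cite{rf} estimate a regression function by averaging responses over cells of the feature space. Qin and Huang \cite{QH} call this a ``Riemann'' approximation. They contrast it with the ``Lebesgue'' approximation, which cuts the range of $f:\cX\to[0,1]$:
\begin{equation}\label{eq:leb}
f(x)\approx\frac1K\sum_{j=0}^{K-1}\one\{f(x)>j/K\}.
\end{equation}
The error of \eqref{eq:leb} is at most $1/K$ in every dimension and for every $f$. Their Riemann-Lebesgue Forest builds on this formula, and on the idea that the response holds information which ordinary splits leave unused. Their variance comparison concerns the training error of one cut. It leaves open whether either idea makes a hard prediction problem easy.

Formula \eqref{eq:leb} moves the difficulty into the sets $\{f>t\}$. This suggests a general question. \emph{If every level set of $f$ would be easy to learn as a classification problem, is $f$ easy to learn from noisy responses?}

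The obstacle is the noise. The cut $\one\{Y>t\}$ differs from $\one\{f(X)>t\}$ with a probability that depends on $X$, so reductions that treat each threshold separately \cite{LZ} need a classifier that tolerates such errors. Even for halfspaces, learning to optimal error under noise of this kind is hard for statistical query algorithms \cite{DK}. One could instead deconvolve a step function at resolution $\eps$, but under Gaussian noise the cost is exponential in a power of $1/\eps$.

Earlier positive results avoid the obstacle through additional structure. The closest is due to Kalai \cite{Kalai07}, who introduced \emph{nested halfspace functions}, whose level sets are all halfspaces, and learned those that are Lipschitz on the unit ball. For single-index models, where the halfspaces are parallel, efficient methods assume a Lipschitz link and bounded norms \cite{Kalai04,KS,KKKS,HTY} or a Gaussian design \cite{WZDD}. With neither a margin nor a condition on the design, the classical result concerns a single halfspace under random label flips \cite{BFKV}. We know of no result for a general class of level sets, or for nested halfspace functions on an arbitrary domain.

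This paper answers the question in three steps.
\begin{enumerate}[nosep]
\item For \emph{every} class of level sets that is efficiently learnable from statistical queries, regression under independent noise takes quasi-polynomial time (Theorem \ref{thm:general}).
\item For halfspaces, and hence for polynomial threshold sets of fixed degree, it takes polynomial time and $d^{O(1)}\eps^{-5}$ observations, up to logarithms (Theorem \ref{thm:half}).
\item In the query model, both statements fail for methods that use the response only linearly, and the exponent $5$ cannot be lowered (Theorem \ref{thm:lower}).
\end{enumerate}

Our estimator alternates cuts of the feature space with cuts of the range. This architecture is that of boosting by branching programs \cite{MM}, regression graphs \cite{Kalai04,Kalai07} and level-set boosting \cite{GHKRS}. Grouping by several moments appears in \cite{JLPRV}, and the use of a concave impurity to speed up a tree in \cite{KM}. What is new is the proof that a useful split exists in every cell on which $f$ still varies (Theorem \ref{thm:gain}). Gaps between linear and general queries are known for other models \cite{APVZ,DPLB}.

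Section \ref{sec:method} describes the estimator and section \ref{sec:theory} states the results. Section \ref{sec:examples} gives examples and section \ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

Section \ref{sec:prelim} fixes the models. Section \ref{sec:cuts} constructs the candidate splits, and section \ref{sec:graph} combines them with cuts of the range.

\subsection{Preliminary}\label{sec:prelim}

The observations are i.i.d., $X$ has an arbitrary unknown law on $\cX$, and $f(x)=\E[Y\mid X=x]\in[0,1]$. All functions are measurable, and $\|\cdot\|_2$ is the $L_2$ norm under the law of $X$. For a cell $A\subset\cX$, let $\pi_A=P(X\in A)$. We write $\E_A,\Var_A,\Cov_A$ for moments given $X\in A$, and $v_A=\E_Af$. Fix $B\ge2$. The letters $c,C$ denote positive constants that depend only on $B$. We use two noise models.

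\medskip\noindent\textbf{Model I.} $Y=f(X)+\xi$, where $\xi$ is independent of $X$, has mean zero and has variance at most $B$. Its law is unknown.

\medskip\noindent\textbf{Model II.} A second response $W$ is available, with
\[
\E[W\mid X]=\Theta(f(X))+c_0,\qquad \E[Y^2+W^2\mid X]\le B .
\]
The constant $c_0$ is unknown. The function $\Theta$ is known and efficiently computable, with $|\Theta|,|\Theta'|\le B$ and $1/B\le\Theta''\le B$ on $[0,1]$.

\medskip
Model II covers three common situations.
\begin{itemize}[nosep]
\item If $Y-f(X)$ has constant conditional variance and bounded conditional fourth moment, take $W=Y^2$ and $\Theta(z)=z^2$. Independence is not needed.
\item If each point has two conditionally independent binary labels, let $W$ be their product.
\item If the noise is $N(0,1)$, with distribution function $F$, use only the \emph{two cuts} $\one\{Y>0\}$ and $\one\{Y>1\}$. Their conditional means are $F(f)$ and $F(f-1)$. The second has slope $e^{f-1/2}$ as a function of the first, so it is uniformly convex. Thus Model II holds for $F(f)$, a bi-Lipschitz transform of $f$ with the same level sets.
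\end{itemize}

A class $\cC$ of subsets of $\cX$ is \emph{$(Q,\tau)$-learnable}, with $\tau\le1/8$, if there is a statistical query algorithm \cite{Kearns} with the following property. For every law of $X$ and every $S\in\cC$, it asks for the means of functions $\phi(X,\one_S(X))\in[0,1]$, receives arbitrary answers with error at most $\tau$, and with probability at least $1/2$ outputs a classifier of error at most $1/4$. Its running time, and the time to evaluate a query or the output, are at most $Q$. We say that $f$ has \emph{level sets in $\cC$} if $\{f>t\}\in\cC\cup\{\emptyset,\cX\}$ for all $t$.

For $\cX\subset\R^d$, let $\cH$ be the class of $f:\cX\to[0,1]$ such that, for every $t$ and every finite $\cX_0\subset\cX$, some affine function is positive on $\cX_0\cap\{f>t\}$ and negative on the rest of $\cX_0$. This holds if each level set is the intersection of $\cX$ with an open or closed halfspace. The hyperplanes may cross outside $\cX$, and $\cX$ may be any set that carries the design.

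\subsection{Candidate Riemann cuts}\label{sec:cuts}

The candidate splits of a cell $A$ are computed from the covariates alone.

\emph{General classes.} Run the learner for $\cC$ as if the labels were fair coins. That is, answer a query $\phi$ by an estimate of $\frac12\E_A[\phi(X,0)+\phi(X,1)]$. Record its queries, and append the query $\one\{h(x)\ne y\}$, where $h$ is its output. The candidates are the sets
\begin{equation}\label{eq:cand1}
\{x:\phi(x,y)\ge i\nu\},\qquad \phi\text{ recorded},\quad y\in\{0,1\},\quad 1\le i\le1/\nu=\lceil8/\tau\rceil .
\end{equation}
Running a learner against uninformative answers is a standard device in query lower bounds \cite{BFJKMR}.

\emph{Halfspaces.} Let $\bar x\in\R^p$, $p=\binom{d+2}{2}$, list the monomials of $x$ of degree at most two. For a nonzero subspace $E\subset\R^p$ and an isomorphism $M:E\to\R^{\dim E}$, put $\Phi(x)=M\bar x/|M\bar x|$ if $\bar x\in E$, and $\Phi(x)=0$ otherwise. We choose $E$ and $M$ so that
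\begin{equation}\label{eq:forster}
\E_A[\Phi\Phi^\top]\succeq I/(4p).
\end{equation}
This is a Forster transform \cite{Forster}, used for noisy halfspaces in \cite{DKT,DTK}. Section \ref{app:est} explains how to find it. The candidates are
\begin{equation}\label{eq:cand2}
\{x:\Phi_j(x)\ge i\nu\},\qquad j\le\dim E,\quad |i|\le1/\nu=\lceil Cp^3\rceil .
\end{equation}

\subsection{Riemann-Lebesgue Graph}\label{sec:graph}

In \cite{QH}, a Lebesgue cut sorts the training points by their observed responses, and a local forest then routes new points. We cut the range of \emph{cell averages} of response statistics instead. Every cell is then a subset of $\cX$, and training and test points follow the same rule. Algorithm \ref{alg} gives the procedure. Each estimation step uses fresh observations.

\begin{algorithm}[h]
\caption{Riemann-Lebesgue Graph}\label{alg}
\begin{algorithmic}[1]
\Require A rule for candidates, a cell summary, an impurity, a grid and a number of rounds $T$.
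\State $\cA_0=\{\cX\}$.
\For{$t=1,\dots,T$}
\State \emph{Riemann cut.} Split each $A\in\cA_{t-1}$ by the candidate that minimizes the estimated impurity of the two children, weighted by their probabilities.
\State \emph{Lebesgue cut.} Estimate the summary of each child. Unite all children whose summaries fall in the same box of the grid. Call the resulting partition $\cA_t$.
\EndFor
\State For $0\le t\le T$, let $\hat f_t$ be the estimated mean of $Y$ on each cell of $\cA_t$, clipped to $[0,1]$.
\State \Return the $\hat f_t$ with the least estimated risk on a validation sample.
\end{algorithmic}
\end{algorithm}

In Model I we use the candidates \eqref{eq:cand1}, pooled over logarithmically many runs. The summary is
\[
g_A=\E_AG,\qquad G=(\cos j\omega Y,\ \sin j\omega Y)_{j=1}^k,\qquad \omega=1/(k\sqrt B),
\]
where $k=\lceil CL^2\rceil$ and $L=\log(1/(\eps\tau))$. The impurity is $-|g_A|^2$, and the grid is uniform with mesh $\kappa$.

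In Model II we use the candidates \eqref{eq:cand2}. Let $D(z,v)=\Theta(z)-\Theta(v)-\Theta'(v)(z-v)$, so that $(z-v)^2/(2B)\le D(z,v)\le B(z-v)^2/2$. The summary is $(v_A,V_A)$, where
\[
V_A=\E_AD(f,v_A)=\E_AW-c_0-\Theta(\E_AY).
\]
For $\Theta(z)=z^2$ this is $\Var_Af$. The impurity is
\[
\psi(V_A)=(V_A+\eps^2)^{1-\eta},\qquad \eta=1/(2+\log(1/\eps)).
\]
The grid is finer where $V$ is small. Put $s_j^2=\eps^2(1+\kappa)^j$. The box of $(v,V)$ is indexed by the least $j\ge0$ with $V+\eps^2\le s_j^2$, together with $\lfloor v/(\sqrt\kappa\,s_j)\rfloor$. We run the algorithm for each value of $c_0$ in a grid, and validation chooses among the runs. The remaining parameters are set in the proofs.

\section{Theoretical analysis of the Riemann-Lebesgue Graph}\label{sec:theory}

Throughout, $0<\eps\le1/2$. Section \ref{sec:var} treats a single cut, section \ref{sec:rate} the whole estimator, and section \ref{sec:complexity} the lower bounds.

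\subsection{Variance reduction in a single cell}\label{sec:var}

\begin{theorem}\label{thm:gain}
Let $A$ be any cell of positive probability.
\begin{enumerate}[label=(\alph*),nosep]
\item In Model I, let $f$ have level sets in a $(Q,\tau)$-learnable class and let $\Var_Af\ge\eps^2$. Suppose the fair-coin answers have error at most $\tau/2$. With probability at least $1/2$, one run of the learner gives a candidate $S$ with
\[
|\Cov_A(G,\one_S)|\ge\gamma:=\exp(-CL^3).
\]
\item In Model II, suppose that \eqref{eq:forster} holds and that $V_A\ge\max\{\eps^2,\,Cp^4\,\E_A(f-f^\circ)^2\}$ for some $f^\circ\in\cH$. Then some candidate splits $A$ into $A_1,A_2$ with
\[
\pi_{A_1}\psi(V_{A_1})+\pi_{A_2}\psi(V_{A_2})\le(1-\rho)\,\pi_A\psi(V_A),\qquad \rho:=c\,\eta\,p^{-5}.
\]
\end{enumerate}
\end{theorem}

Part (a) avoids deconvolving a step function. Whatever the law of $f(X)$ in the cell, two weights of polylogarithmic degree move almost all of its mass to opposite sides of \emph{some} threshold. Gauss quadrature supplies the weights. The reweighted cell is an almost noiseless classification problem, and the learner's queries must detect it.

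For part (b), take $\Theta(z)=z^2$ and let $Z$ be $f(X)$ standardized in the cell. Then $Z$ has mean zero and the sign of an affine function, so the two are positively correlated. Correlations of this kind underlie \cite{Kalai04,Kalai07}. Without a margin the correlation can be arbitrarily small, because $Z$ may vanish wherever the affine function is large. The second moment gives a continuum of statistics, $Z^2-bZ-1$ for $b\in[0,1]$. Each has mean zero and the sign of a quadratic function. For most $b$, the statistic is rarely near zero.

\subsection{Convergence rate}\label{sec:rate}

\begin{theorem}\label{thm:general}
In Model I, let $f$ have level sets in a $(Q,\tau)$-learnable class. Algorithm \ref{alg} uses at most
\[
Q^{C}\exp\Big(C\log^5\frac1{\eps\tau}\Big)
\]
observations and operations, and $\|\hat f-f\|_2\le\eps$ with probability at least $0.99$.
\end{theorem}

Indicators of sets in $\cC$ are among the admissible $f$. So a query algorithm for the regression problem also solves the classification problem, and in the query model the two are equivalent up to a quasi-polynomial loss. For halfspaces the loss is polynomial, and the model need only hold approximately.

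\begin{theorem}\label{thm:half}
In Model II, let $\cX\subset\R^d$ and $f:\cX\to[0,1]$ be arbitrary. Algorithm \ref{alg} uses $n\le Cd^{C}\eps^{-5}\log^{C}(2/\eps)$ observations, and with probability at least $0.99$,
\[
\|\hat f-f\|_2\le\eps+Cd^4\inf_{f^\circ\in\cH}\|f-f^\circ\|_2 .
\]
Its running time is polynomial in $d$, $1/\eps$ and the bit length of the observations.
\end{theorem}

For $f\in\cH$ the squared error is therefore $d^{O(1)}n^{-2/5}$, up to logarithms. The sample size does not depend on any norm, margin or bit length.

\subsection{Complexity analysis}\label{sec:complexity}

A query is \emph{linear} if it has the form $\phi_0(X)+Y\phi_1(X)$ with $|\phi_0|,|\phi_1|\le1$. The CART gain, leaf means and the steps of least squares boosting are functions of averages of this form, however complicated the splits. For general queries we use the oracle $\VSTAT(n)$ of \cite{FGRVX}, which models the accuracy of $n$ observations. Given $\phi(X,Y)\in[0,1]$ with mean $q$, it returns any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$.

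\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large and $d\ge(m+2)^2$. Consider any algorithm that makes at most $2^{m/8}$ queries. In each case below there are a design on integer points with $O(m)$ bits per coordinate, a function $f\in\cH$ and valid answers for which the conclusion holds with probability at least $0.9$.
\begin{enumerate}[label=(\alph*),nosep]
\item If the queries are linear, with tolerance $2^{-m/5}$, then $\|\hat f-f\|_2\ge1/(8\sqrt{m+1})$. This holds for any mean-zero noise, including none. It also holds for arbitrary $[0,1]$-valued queries of this tolerance if $Y$ is Bernoulli, or if the noise is $N(0,1)$ and only one fixed cut $\one\{Y>t\}$ is observed.
\item Let the noise be $N(0,1)$ and $2^{-m/20}\le\eps\le1/(9\sqrt{m+1})$. If the queries are arbitrary and are made to $\VSTAT(n)$ with $n\le c\,\eps^{-5}m^{-7/2}$, then $\|\hat f-f\|_2>\eps$.
\end{enumerate}
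\end{theorem}

Part (a) shows that a condition on the noise beyond its mean is needed in Theorems \ref{thm:general} and \ref{thm:half}. The next statement puts the upper bound in the same model as the lower bounds.

\begin{proposition}\label{prop:sq}
Let $f\in\cH$, let the noise be $N(0,1)$, and let the covariates be integers with $b$ bits. Error $\eps$ can be reached with $\poly(d,b,1/\eps)$ queries to $\VSTAT(n)$, where $n\le Cd^C\eps^{-5}\log^C(2/\eps)$. The queries use $Y$ only through $\one\{Y>0\}$ and $\one\{Y>1\}$.
\end{proposition}

Take $m$ to be a large multiple of $\log(1/\eps)$ in Theorem \ref{thm:lower}(b). It follows that no algorithm with polynomially many queries succeeds with $n=\poly(d,b)\,\eps^{-a}$ for any $a<5$. Thus $5$ is the exact exponent in the query model.

\section{Examples}\label{sec:examples}

\subsection*{Example 1: Rational functions with an unknown link}
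Let $f=u(P_1/P_2)$, where $P_1,P_2$ are polynomials of degree at most $r$, $P_2\ne0$ on $\cX$, and $u:\R\to[0,1]$ is nondecreasing. A nontrivial level set is given by the sign of $(P_1-tP_2)P_2$, so it is a halfspace in the monomials of degree at most $2r$. Theorem \ref{thm:half} applies with $d^{O(r)}$ features. The link may jump, and the denominator may change sign or be arbitrarily small.

\subsection*{Example 2: Implicit additive models}
Let $x_1,\dots,x_s$ be categorical with at most $q$ levels each. Let $f(x)\in[0,1]$ be the root in $t$ of $\sum_ja_j(x_j,t)=0$, where each unknown $a_j$ is strictly decreasing in $t$. This includes additive models and weighted averages with weights that depend on the covariates. The level set $\{\sum_ja_j(x_j,t)>0\}$ is a halfspace in $sq$ indicator features, and its normal direction can change with $t$. Theorem \ref{thm:half} gives time $\poly(s,q,1/\eps)$.

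\subsection*{Example 3: A limiting factor}
Let $f(x)=\min_ju_j(x_j)$, where the $u_j$ are unimodal and the coordinates are integers with $b$ bits. The level sets are boxes. A box is learned from $\poly(d,b)$ queries of tolerance $c/d$, by a binary search for extreme quantiles of the positive examples in each coordinate. Hence Theorem \ref{thm:general} applies.

\section{Discussion and Limitation}\label{sec:discussion}

The results support both ideas behind the Riemann-Lebesgue Forest. Simple level sets make regression tractable, and the information needed to exploit them can lie outside every statistic that is linear in the response.

Our estimator is not the forest of \cite{QH}, and we prove nothing about that forest. The power of $d$ in Theorem \ref{thm:half} is large, so the algorithm is not practical as it stands. We do not know whether Theorem \ref{thm:general} can be made polynomial for every class. Finally, Theorem \ref{thm:lower} is unconditional but concerns only statistical queries. It does not cover methods that work with individual observations, such as lattice reduction.

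\begin{thebibliography}{99}\small
\bibitem{APVZ} A.~Andoni, R.~Panigrahy, G.~Valiant and L.~Zhang. Learning sparse polynomial functions. \emph{SODA}, 2014.
\bibitem{BFKV} A.~Blum, A.~Frieze, R.~Kannan and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 1998.
\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{rf} L.~Breiman. Random forests. \emph{Machine Learning}, 45, 2001.
\bibitem{cart} L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone. \emph{Classification and Regression Trees}. 1984.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{DK} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.
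\bibitem{DKT} I.~Diakonikolas, D.~Kane and C.~Tzamos. Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}, 2021.
\bibitem{DTK} I.~Diakonikolas, C.~Tzamos and D.~Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008, 2022.
\bibitem{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64, 2017.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem{GHKRS} I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth and J.~Sorrell. Multicalibration as boosting for regression. arXiv:2301.13767, 2023.
\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
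\bibitem{HTY} L.~Hu, K.~Tian and C.~Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.
\bibitem{JLPRV} C.~Jung, C.~Lee, M.~Pai, A.~Roth and R.~Vohra. Moment multicalibration for uncertainty estimation. \emph{COLT}, 2021.
\bibitem{KKKS} S.~Kakade, A.~Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018, 2011.
\bibitem{Kalai04} A.~Kalai. Learning monotonic linear functions. \emph{COLT}, 2004.
\bibitem{Kalai07} A.~Kalai. Learning nested halfspaces and uphill decision trees. \emph{COLT}, 2007.
\bibitem{KS} A.~Kalai and R.~Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.
\bibitem{KM} M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{J. Comput. Syst. Sci.}, 58, 1999.
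\bibitem{LZ} J.~Langford and B.~Zadrozny. Estimating class membership probabilities using classifier learners. \emph{AISTATS}, 2005.
\bibitem{MM} Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{J. Comput. Syst. Sci.}, 64, 2002.
\bibitem{QH} T.~Qin and W.-M.~Huang. Riemann-Lebesgue Forest for regression. arXiv:2402.04550, 2024.
\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56, 2009.
\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{WZDD} P.~Wang, N.~Zarifis, I.~Diakonikolas and J.~Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:gain}(a)}

The \emph{size} of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

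\begin{lemma}\label{lem:tilt}
Let $u\in[0,1]$ be a random variable with standard deviation at least $s>0$, and let $0<\beta\le1/2$. There are a threshold $t$ and nonnegative polynomials $P_+,P_-$ such that
\[
\E P_\pm(u)=1,\qquad \E[P_+(u)\one\{u\le t\}]\le\beta,\qquad \E[P_-(u)\one\{u>t\}]\le\beta .
\]
Their degrees are at most $k_0=C\log(1/s)\log(1/\beta)$ and their sizes are at most $(s\beta)^{-Ck_0}$.
\end{lemma}

\begin{proof}
We use standard facts on orthogonal polynomials \cite[Chapter III]{Szego}. The orthonormal polynomials of $u$ satisfy
\[
uo_n=a_{n+1}o_{n+1}+b_no_n+a_no_{n-1},\qquad a_1\ge s .
\]
If $u$ has exactly $N$ atoms, the recurrence ends with $a_N=0$. The polynomial $a_1\cdots a_no_n$ is monic with all zeros in $[0,1]$, so $o_n$ has size at most $2^n/(a_1\cdots a_n)$.

Suppose $a_1,\dots,a_{N-1}>0$, and compress multiplication by $u$ to the polynomials of degree less than $N$. Let $l_N$ and $r_N$ be the least and greatest eigenvalues, with unit eigenvectors $e_N^-$ and $e_N^+$. The intervals $[l_N,r_N]\subset[0,1]$ increase with $N$, and their lengths $w_N$ satisfy $w_2\ge2a_1\ge2s$. By Gauss quadrature, some probability measure on $[l_N,r_N]$ has the same moments as $u$ up to order $2N-1$.

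Let $J$ be the least even integer with $1.2^{-J}\le\beta$, and put $N^*=2+J\lceil\log(1/s)/\log1.1\rceil$.

\emph{Case 1: $a_N<s\sqrt\beta$ for some $N\le N^*$.} Take the first such $N$, so that $N\ge2$. The function $(u-r_N)e_N^+$ is orthogonal to all polynomials of degree less than $N$. By the recurrence, its $L_2$ norm is at most $a_N$. The same holds for $(u-l_N)e_N^-$. Put $P_\pm=(e_N^\pm)^2$ and $t=(l_N+r_N)/2$. Both endpoints are at distance at least $s$ from $t$. Chebyshev's inequality bounds each of the two expectations by $a_N^2/s^2\le\beta$.

\emph{Case 2: there is no such $N$.} Since $2s\le w_2\le w_{N^*}\le1$, there is $N\ge2$ with $N+J\le N^*$ and $w_{N+J}\le1.1\,w_N$. Put $z=(u-l_{N+J})/w_{N+J}$ and $e=e_N^+$. Then $\E[e^2z]\ge w_N/w_{N+J}\ge0.9$, and Jensen's inequality gives $\E[e^2z^J]\ge0.9^J$.

The polynomial $R(z)=\frac12+(z-\frac12)^2$ is at least $|z|$ for all $z\le\frac12$, and at most $\frac34$ on $[0,1]$. The quadrature with $N+J$ nodes is exact for $e^2R(z)^J$ and for $e^2$, and its nodes have $z\in[0,1]$. Hence
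\[
\E[e^2z^J\one\{z\le\tfrac12\}]\le\E[e^2R(z)^J]\le0.75^J\le\beta\,\E[e^2z^J].
\]
Let $P_+$ be $e^2z^J$ divided by its mean, and let $t$ correspond to $z=\frac12$. Define $P_-$ in the same way from $e_N^-$ and $1-z$.

In both cases the degrees are at most $2N^*$. The size bound follows because $a_n\ge s\sqrt\beta$ for $n<N$, and $z$ and $1-z$ have size at most $1/s$ as polynomials in $u$.
\end{proof}

We now prove part (a), working conditionally on $X\in A$. Put $u=\sin(\omega f(X))/\omega\in[0,1]$. This is an increasing function of $f$ with slope at least $1/2$, so its standard deviation is at least $\eps/2$. Apply Lemma \ref{lem:tilt} with $s=\eps/2$ and $\beta=\tau/4$. The degrees are at most $k$ if the constant in $k$ is large enough.

Let $\mu_1$ and $\mu_0$ be the probability laws of $X$ obtained by reweighting with $P_+(u)\one\{u>t\}$ and $P_-(u)\one\{u\le t\}$. Consider the classification problem with design $(\mu_0+\mu_1)/2$ and target $\{u>t\}\in\cC$. The true value of a query $\phi$ in this problem is $\frac12\sum_y\E_{\mu_y}\phi(X,y)$.

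Define an oracle that returns the fair-coin answer if it is within $\tau$ of the true value, and returns the true value otherwise. This oracle is valid, so the learner succeeds against it with probability at least $1/2$. Suppose it does. If the oracle ever departs from the fair-coin answer, the first such query is among those recorded in the fair-coin run. If it never departs, the two runs coincide, and the appended query has true value at most $1/4$ and fair-coin value $1/2$. In both cases, some recorded query has a true value more than $\tau/2$ from its exact fair-coin value. So for some $y$,
\[
|\E_{\mu_y}\phi(X,y)-\E_A\phi(X,y)|>\tau/2 .
\]

Let $P$ be the polynomial that corresponds to $y$. The law $\mu_y$ is within $\beta$ in total variation of the law reweighted by $P(u)$ alone. Therefore $|\Cov_A(P(u),\phi(X,y))|\ge\tau/4$. Rounding $\phi$ down to a multiple of $\nu$ changes this covariance by at most $\nu\le\tau/8$. The rounded function is an average of indicators of candidates. Hence $|\Cov_A(P(u),\one_S)|\ge\tau/8$ for some candidate $S$.

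Expand $P(u)=\sum_{|j|\le k}\alpha_je^{\mathrm ij\omega f}$. By the size bound, $\sum_j|\alpha_j|\le\omega^{-k}(s\beta)^{-Ck}\le e^{CL^3}$. Negative frequencies are conjugates of positive ones, so $|\Cov_A(e^{\mathrm ij\omega f},\one_S)|\ge e^{-CL^3}$ for some $1\le j\le k$. By independence of the noise,
\[
\Cov_A(e^{\mathrm ij\omega Y},\one_S)=\E[e^{\mathrm ij\omega\xi}]\,\Cov_A(e^{\mathrm ij\omega f},\one_S).
\]
Finally, $|\E e^{\mathrm ij\omega\xi}|\ge1-B(k\omega)^2/2=1/2$. \qed

\subsection{Proof of Theorem \ref{thm:gain}(b)}\label{app:gainb}

Write $v=v_A$ and $V=V_A$. For $b\in[0,1]$ put
\[
q_b(z)=\frac{D(z,v)}{V}-1-b\,\frac{z-v}{\sqrt V}.
\]
Then $\E_Aq_b(f)=0$ and $\E_A|q_b(f)|\le C$.

\emph{Step 1: choice of $b$.} Let $c_1=1/(2\sqrt B)$ and $\delta=c_1/(16p)$. If $|z-v|\le c_1\sqrt V$, then $q_b(z)\le-3/8$ for all $b$. Otherwise the set of $b$ with $|q_b(z)|<\delta$ has length at most $2\delta/c_1$. By Fubini's theorem we can fix $b$ with
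\begin{equation}\label{eq:anti}
P\big(|q_b(f^\circ(X))|<\delta\mid X\in A\big)\le1/(8p).
\end{equation}

\emph{Step 2: a direction with the same sign.} We claim that some unit vector $w$ satisfies
\begin{equation}\label{eq:sign}
q_b(f^\circ(x))\;w\cdot\Phi(x)\ge0\qquad\text{for all }x\in\cX .
\end{equation}
By compactness of the sphere, it suffices to prove this on a finite set $\cX_0$. We may assume that $\cX_0$ contains a point with $\bar x\in E$.

The function $q_b$ is convex and negative at $v$. So there are $t_1<t_2$ such that, on $[0,1]$, it is nonpositive in $(t_1,t_2]$ and nonnegative elsewhere. Here $t_1<0$ is allowed. Let $\ell_1,\ell_2$ be the affine functions that separate $\{f^\circ>t_1\}$ and $\{f^\circ>t_2\}$ on $\cX_0$. On $\cX_0$, their product is nonzero and $q_b(f^\circ)\ell_1\ell_2\ge0$. The product is linear in $\bar x$, so for $\bar x\in E$ it equals $w\cdot M\bar x$ for some $w\ne0$. Normalizing $w$ proves the claim.

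\emph{Step 3: a correlated candidate.} Since $|w\cdot\Phi|\le1$, relations \eqref{eq:forster}, \eqref{eq:anti} and \eqref{eq:sign} give
\[
\E_A[q_b(f^\circ)\,w\cdot\Phi]\ge\E_A\big[|q_b(f^\circ)|\,(w\cdot\Phi)^2\big]\ge\delta\Big(\frac1{4p}-\frac1{8p}\Big)=\frac{c_1}{128p^2}.
\]
Put $\vartheta^2=\E_A(f-f^\circ)^2/V$. We have $|D(f,v)-D(f^\circ,v)|\le B|f-f^\circ|(|f-v|+|f-f^\circ|)$. By Cauchy--Schwarz, $\E_A|q_b(f)-q_b(f^\circ)|\le C(\vartheta+\vartheta^2)$. The hypothesis on $V$ makes this at most $c_1/(256p^2)$. Hence $|\E_A[q_b(f)\Phi_j]|\ge cp^{-5/2}$ for some $j$.

Rounding $\Phi_j$ down to a multiple of $\nu$ changes this expectation by at most $C\nu$. The rounded function is a constant plus a combination of indicators of candidates, with total weight $2$. Since $q_b(f)$ has mean zero, some candidate $S$ satisfies
\begin{equation}\label{eq:cov}
\frac{|\Cov_A(f,\one_S)|}{\sqrt V}+\frac{|\Cov_A(D(f,v),\one_S)|}{V}\ge cp^{-5/2}.
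\end{equation}

\emph{Step 4: decrease of the impurity.} Let $A'$ be the child that contains $X$. Define the random variables
\[
R=\frac{\E_{A'}D(f,v)+\eps^2}{V+\eps^2},\qquad \Delta=\frac{D(v_{A'},v)}{V+\eps^2},\qquad H=R-\Delta=\frac{V_{A'}+\eps^2}{V+\eps^2}.
\]
Since $\E_AR=1$,
\[
\Gamma:=1-\E_A\sqrt H=\tfrac12\E_A(\sqrt H-1)^2+\tfrac12\E_A\Delta .
\]
Thus $\E_A\Delta\le2\Gamma$, and $\E_A|H-1|\le2\sqrt{2\Gamma}$ by Cauchy--Schwarz. It follows that $\E_A|R-1|\le5\sqrt\Gamma$. The two numerators in \eqref{eq:cov} equal $\frac12\E_A|v_{A'}-v|$ and $\frac12(V+\eps^2)\E_A|R-1|$. As $\eps^2\le V$, the left side of \eqref{eq:cov} is at most $C\sqrt\Gamma$. So $\Gamma\ge cp^{-5}$, and H\"older's inequality gives
\[
\E_AH^{1-\eta}\le(\E_AH)^{1-2\eta}(\E_A\sqrt H)^{2\eta}\le(1-\Gamma)^{2\eta}\le1-2\eta\Gamma .
\]
This is the required inequality. \qed

\subsection{Estimation within cells}\label{app:est}

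Let $K$ bound the number of boxes in the grid, and let $\zeta$ be an accuracy parameter with $\zeta\sqrt K\le1$. Let $\Lambda$ be a large constant times the logarithm of the total number of estimates and subroutine calls. Each statement below fails with probability at most $e^{-c\Lambda}$, given the past. We work on the event that all of them hold, which has probability at least $0.99$.

\emph{Means.} Let $U$ be one of $1,Y,W$ or a coordinate of $G$. Then $\Var(U\one_A)\le C\pi_A$. A median of means from $C\Lambda\zeta^{-2}$ fresh observations therefore estimates $\E[U\one_A]$ with error at most
\begin{equation}\label{eq:acc}
e_A:=\zeta(\sqrt{\pi_A}+\zeta).
\end{equation}
We estimate $\E_AU$ by the ratio, clipped to its known bounded range, and arbitrarily in that range if the denominator is not positive. Its error times $\pi_A$ is at most $Ce_A$. This is trivial if $\pi_A\le16\zeta^2$, and otherwise the estimate of $\pi_A$ is at least $\pi_A/2$. Over at most $2K$ disjoint cells, $\sum_Ae_A\le C\zeta\sqrt K$.

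\emph{Light cells.} Call $A$ light if $\pi_A<\zeta^2$. The light cells of a partition have total probability at most $K\zeta^2\le\zeta\sqrt K$. Their candidates may be arbitrary.

\emph{Candidates in Model I.} In a cell that is not light, $C\Lambda(\zeta\tau)^{-2}$ fresh observations per query give the fair-coin answers within $\tau/2$. We pool $\Lambda$ runs of the learner. If $\Var_Af\ge\eps^2$, the pool contains a candidate as in Theorem \ref{thm:gain}(a).

\emph{Candidates in Model II.} We use \cite[Theorem 1.5]{DTK} with accuracy $1/2$. Given nonzero points $z_1,\dots,z_N\in\R^r$, a randomized polynomial-time algorithm returns, with high probability, one of two objects:
\begin{itemize}[nosep]
\item an invertible $M$ such that the vectors $Mz_i/|Mz_i|$ have second moment matrix at least $I/(2r)$;
\item a proper subspace $E'$ that contains more than $N\dim(E')/r$ of the points.
\end{itemize}
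The output can be checked, so the call can be repeated. Repeated points can be made distinct by positive rescaling. Start with the lifted covariates in $A$, and recurse into $E'$ whenever it is returned. We end with a subspace $E$ that holds at least a fraction $\dim(E)/p$ of the points, and with an empirical second moment matrix of $\Phi$ that is at least $I/(2p)$.

As $E$, $M$ and the unit vector $w$ vary, the subgraphs of $x\mapsto(w\cdot\Phi(x))^2\in[0,1]$ are described by a bounded number of polynomial conditions of bounded degree in $O(p^2)$ parameters. They therefore have VC dimension $O(p^2)$ \cite{GJ}. By uniform convergence, $Cp^4\Lambda$ points in $A$ give \eqref{eq:forster}. A batch of size $Cp^4\Lambda\zeta^{-2}$ provides this many points in every cell that is not light.

\emph{Validation.} We have $\|\hat f_t-f\|_2^2=\E[\hat f_t^2-2Y\hat f_t]+\E f^2$. A median of means from $C\Lambda\eps^{-4}$ observations estimates the first term within $\eps^2$. So it suffices to show that \emph{one} predictor $\hat f_t$ has the stated error. In both proofs we obtain $C\eps$ in place of $\eps$, and then rescale $\eps$.

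\subsection{Proof of Theorem \ref{thm:general}}

Let $\kappa^2=c\eps^2\gamma^2/k$, $K=\lceil3/\kappa\rceil^{2k}$ and $\zeta=\kappa^2/\sqrt K$. Consider the energy
\[
\mathcal E(\cA)=\sum_{A\in\cA}\pi_A|g_A|^2\in[0,2k].
\]
Splitting $A$ by $S$ raises the energy by at least $\pi_A|\Cov_A(G,\one_S)|^2$.

Suppose that $\sum_A\pi_A\Var_Af>2\eps^2$ at the start of a round. Then the cells with $\Var_Af\ge\eps^2$ have total probability at least $\eps^2$, and those that are not light have total probability at least $\eps^2/2$. By Theorem \ref{thm:gain}(a), the best splits raise the energy by at least $\eps^2\gamma^2/2$. The splits chosen from estimates lose at most $Ck\zeta\sqrt K$ against the best ones.

The Lebesgue cut lowers the energy by the weighted sum of squared distances from the children's summaries to their group means. This is at most the same sum with the centers of the boxes in place of the means, and so at most $Ck(\kappa^2+\zeta\sqrt K)$. For small $c$, the round therefore raises the energy by at least $\eps^2\gamma^2/4$.

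Take $T=\lceil8k/(\eps\gamma)^2\rceil+1$. Then some $\cA_t$ has $\sum_A\pi_A\Var_Af\le2\eps^2$, and
\[
\|\hat f_t-f\|_2^2\le2\eps^2+C\zeta\sqrt K\le C\eps^2 .
\]
Since $k\le CL^2$ and $\log(1/\gamma)\le CL^3$, each of $K$, $T$ and $1/\zeta$ is at most $e^{CL^5}$. The numbers of observations and operations are polynomial in these quantities and in $Q$. \qed

\subsection{Proof of Theorem \ref{thm:half}}

Fix $f^\circ\in\cH$ and put $\bar\eps^{\,2}=\eps^2+p^4\|f-f^\circ\|_2^2$. Let $\kappa=c\rho$. We clip estimates of $V_A$ to $[0,B]$. The number of boxes is then at most
\[
\sum_{j:\,s_j\le C}\Big(1+\frac1{\sqrt\kappa\,s_j}\Big)\le K:=C\kappa^{-3/2}\eps^{-1}.
\]
Take $\zeta=\rho\eps^2/\sqrt K$. Since $|c_0|\le2B$, a grid of $C/(\rho\eps^2)$ values contains one within $\rho\eps^2$ of $c_0$. We analyze the run with that value. For a cell $A$, let
\[
\delta_A=\pi_A\big(|\hat v_A-v_A|+|\hat V_A-V_A|\big).
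\]
By section \ref{app:est}, $\sum_A\delta_A\le C\rho\eps^2$ over any partition that occurs in a round.

Because $\eps^{-2\eta}\le e^2$, the map $x\mapsto x^{1-\eta}$ is $e^2$-Lipschitz on $[\eps^2,\infty)$, and
\begin{equation}\label{eq:psi}
c(V+\eps^2)\le\psi(V)\le e^2(V+\eps^2)\qquad(0\le V\le B).
\end{equation}
Let $\Psi_t=\sum_{A\in\cA_t}\pi_A\psi(V_A)$.

\emph{Riemann cut.} No split increases the weighted impurity, since the average of $V$ does not increase and $\psi$ is increasing and concave. By \eqref{eq:psi}, the cells that are light or violate the hypothesis on $V_A$ in Theorem \ref{thm:gain}(b) contribute at most $C\bar\eps^{\,2}$ to $\Psi_t$. Every other cell has a split that gains the factor $1-\rho$. Choosing the splits from estimates costs at most $C\rho\eps^2$ in total. So the weighted impurity of the children is at most
\[
(1-\rho)\Psi_t+C\rho\,\bar\eps^{\,2}.
\]

\emph{Lebesgue cut.} Let $A^*$ be the union of the children $A$ in the box $(j,i)$, and put $z=i\sqrt\kappa\,s_j\in[0,1]$. The mean $v_{A^*}$ minimizes $\E_{A^*}D(f,\cdot)$, and $\E_AD(f,z)=V_A+D(v_A,z)$. Therefore
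\[
\pi_{A^*}(V_{A^*}+\eps^2)\le\sum_A\pi_A\big(V_A+\eps^2+D(v_A,z)\big)\le(1+C\kappa)\pi_{A^*}s_j^2+C\sum_A\delta_A .
\]
Each child in the box has $s_j^2\le(1+\kappa)(\hat V_A+\eps^2)$. Using the Lipschitz bound twice,
\[
\pi_{A^*}\psi(V_{A^*})\le(1+C\kappa)\sum_A\pi_A\psi(V_A)+C\sum_A\delta_A .
\]

Sum over the boxes and take the constant in $\kappa$ small. This gives
\[
\Psi_{t+1}\le(1-\rho/2)\Psi_t+C\rho\,\bar\eps^{\,2}.
\]
After $T=\lceil C\rho^{-1}\log(2/\eps)\rceil$ rounds, $\Psi_T\le C\bar\eps^{\,2}$. By \eqref{eq:psi} and $\Var_Af\le2BV_A$, we get $\|\hat f_T-f\|_2^2\le C\bar\eps^{\,2}$. Since $p\le3d^2$, this is the stated error bound.

The runs for different values of $c_0$ can share their observations, because only one of them is analyzed. The sample size is thus at most
\[
CTp^4\Lambda\zeta^{-2}=CTp^4\Lambda\,\frac{K}{\rho^2\eps^4}\le Cd^C\eps^{-5}\log^C(2/\eps).
\]
There are polynomially many runs, rounds, cells and candidates. Each Forster transform is computed from the original lifted covariates, so bit lengths do not grow from round to round. The running time is therefore polynomial. \qed

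\subsection{Proof of Theorem \ref{thm:lower}}

The design resembles samples of learning with errors \cite{Regev}, but no hardness assumption is used. Let $N=2^{m+1}+1$ and $I=\{-2^m,\dots,2^m\}$, and write $[\ell]\in I$ for the residue of $\ell$ modulo $N$. For $\theta\in I^m$, draw $U\in\{\pm1\}^m$ and $\sigma\in\{\pm1\}$ independently and uniformly. Put
\[
Z=[\theta\cdot U]+\sigma,\qquad g=\sigma\,\one\{\theta\cdot U\in I\}.
\]
The affine function $r=Z-\theta\cdot U$ equals $\pm1$ exactly when $g=\pm1$. So $g$ is a function of $(U,Z)$, and
\[
\{g=1\}=\{(r-1)^2<\tfrac12\},\qquad \{g\ge0\}=\{(r+1)^2>\tfrac12\}.
\]
These are halfspaces in the monomials of $(U,Z)$ of degree at most two, which we take as the covariates.

\begin{lemma}\label{lem:hidden}
For every $\theta$, $\E g=0$ and $\E g^2\ge1/(m+1)$. If $\theta$ is uniform on $I^m$ and $|\phi|\le1$ is fixed, then
\[
\Var_\theta\big(\E\phi(U,Z)\big)\le C2^{-m},\qquad \E_\theta\big(\E[g\,\phi(U,Z)]\big)^2\le C2^{-m}.
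\]
\end{lemma}

\begin{proof}
The mean vanishes by the symmetry of $\sigma$. Flip the coordinates of $U$ one at a time. The inner product moves from $\theta\cdot U$ to its negative in steps of size at most $2^{m+1}$, so it visits $I$. Each of the $m+1$ points on the path is uniform. This gives the bound on $\E g^2$.

For the other two bounds, expand the square with an independent copy $U'$ of $U$. The event $U'=\pm U$ has probability $2^{1-m}$. Otherwise there are $i,j$ with $U_i'=-U_i$ and $U_j'=U_j$. Since $N$ is odd, $[\theta\cdot U]$ and $[\theta\cdot U']$ are then independent and uniform. This proves the variance bound.

Next, $\E[g\phi]=\E_U\,a(U,\theta\cdot U)$, where
\[
a(U,\ell)=\tfrac12\one\{\ell\in I\}\big(\phi(U,\ell+1)-\phi(U,\ell-1)\big).
\]
Put $H(\ell)=\frac12\one\{\ell\in I\}\phi(U,\ell-1)$. Then $a(U,\ell)=H(\ell+2)-H(\ell)$ except at four values of $\ell$, each of which has probability at most $1/N$. Now add $U_i$ to $\theta_i$ and $U_j$ to $\theta_j$. This raises $\theta\cdot U$ by $2$, leaves $\theta\cdot U'$ fixed, and changes the law of $\theta$ by at most $2/N$ in total variation. Hence $|\E_\theta[a(U,\theta\cdot U)\,a(U',\theta\cdot U')]|\le C/N$.
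\end{proof}

Put $\delta=2^{-m/4}$. By Chebyshev's inequality, for each fixed $\phi$ with $|\phi|\le1$,
\begin{equation}\label{eq:good}
|\E\phi-\E_\theta\E\phi|\le\delta\quad\text{and}\quad|\E[g\phi]|\le\delta
\end{equation}
except with probability $C2^{-m/2}$ over $\theta$.

Both parts use the same scheme. We give each query a default answer that does not depend on $\theta$, and the oracle returns it whenever it is valid. Fix the algorithm's random seed. The default answers determine a list of queries and an output $\hat f$, which we may clip to $[0,1]$. We show that each default answer is valid except with probability $o(2^{-m/8})$. Then, with probability $1-o(1)$, the algorithm outputs this $\hat f$, and $|\E[g\hat f]|\le\delta$ by \eqref{eq:good}. If $\E[gf]\ge h\,\E g^2$ and $\delta\le h/(2m+2)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:err}
\|\hat f-f\|_2\ge\frac{h\,\E g^2-\delta}{\sqrt{\E g^2}}\ge\frac{h}{2\sqrt{m+1}}.
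\end{equation}
Averaging over the seed yields one $\theta$ for which this holds with probability at least $0.9$.

\medskip\emph{Part (a).} Let $f=\frac12+\frac g4$. A linear query has mean $\E[\phi_0+\frac12\phi_1]+\frac14\E[g\phi_1]$. Its default answer is the average of the first term over $\theta$. By \eqref{eq:good}, the error is at most $2\delta\le2^{-m/5}$. Now use \eqref{eq:err} with $h=1/4$.

Every query of a binary response is linear in that response, which settles the Bernoulli case. For a single cut, let $f$ take the values $0,z,1$ where $g=-1,0,1$, with $z\in(0,1)$ chosen so that $P(Y>t\mid X)$ is affine in $g$. The same argument applies, and now $\E[gf]=\E g^2/2$.

\medskip\emph{Part (b).} Let $K=\lfloor1/(9\eps\sqrt{m+1})\rfloor$ and $h=1/(4K)$. Then $1\le K\le2^{m/20}$, and the hypothesis gives $n\le c'K^5/m$, where $c'$ can be made as small as we wish. Add a covariate $J$ that is uniform on $\{1,\dots,K\}$. Given $J=j$, use the design above with parameter $\theta^{(j)}$, where $\theta^{(1)},\dots,\theta^{(K)}$ are independent and uniform. Put
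\[
f=v_J+hg,\qquad v_j=(j-\tfrac12)/K .
\]
The blocks have disjoint ranges. Each level set is therefore separated by a large multiple of $J-j$ plus a quadratic function of $(U,Z)$, for some $j$. So $f\in\cH$. The right side of \eqref{eq:err} exceeds $\eps$, and it remains to construct the default answers.

Fix a query $\phi\in[0,1]$ with mean $q$. Write $Y=v_J+\xi'$. The density of $\xi'$ given $X$, relative to $N(0,1)$, is
\[
e^{hg\xi'-h^2g^2/2}=1+hg\xi'+R .
\]
Under $N(0,1)$, the remainder has second moment $e^{h^2g^2}-1-h^2g^2\le h^4$. Let $\phi_0(x)$ and $\phi_1(x)$ be the means of $\phi(x,v_J+\xi')$ and $\xi'\phi(x,v_J+\xi')$ under $N(0,1)$. Both are bounded by $1$ and do not depend on the parameters. By Cauchy--Schwarz,
\[
q=\frac1K\sum_{j}(\alpha_j+h\beta_j+R_j),\qquad \alpha_j=\E[\phi_0\mid J=j],\quad \beta_j=\E[g\phi_1\mid J=j],\quad |R_j|\le h^2\sqrt{\alpha_j},
\]
and the $j$th term depends only on $\theta^{(j)}$. Let $a_j=\E_\theta\alpha_j$ and $a=K^{-1}\sum_ja_j$. Passing to $1-\phi$ if necessary, assume $a\le1/2$. Let $\tilde R_j$ be $R_j$ clipped at $\pm h^2\sqrt{a_j+\delta}$. The default answer is
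\[
q^\circ=a+\frac1K\sum_j\E_\theta\tilde R_j .
\]

Apply \eqref{eq:good} in every block, so that $R_j=\tilde R_j$, and apply Hoeffding's inequality to the $\tilde R_j$. Except with probability $CK2^{-m/2}+2e^{-m}=o(2^{-m/8})$,
\[
|q-q^\circ|\le2\delta+h^2\sqrt{2m(a+\delta)/K}\le2\delta+\sqrt{c'(a+\delta)/n}.
\]
The density above is at least $e^{-2}$ when $|\xi'|\le1/h$. Hence $q\ge e^{-2}(a-\delta-2e^{-8K^2})$. The same bound for $1-\phi$ gives $1-q\ge1/20$. Both $\delta$ and $e^{-8K^2}$ are at most $Cc'/n$. Therefore $a+\delta\le Cq(1-q)+Cc'/n$, and
\[
|q-q^\circ|\le\frac{Cc'}n+\sqrt{\frac{Cc'\,q(1-q)}n}.
\]
For small $c'$ this is a valid answer of $\VSTAT(n)$. \qed

\subsection{Proof of Proposition \ref{prop:sq}}

Use the two-cut form of Model II, in which $c_0=0$. The responses are binary, so $\VSTAT(\zeta^{-2})$ gives the accuracy \eqref{eq:acc}. Only the Forster transform remains to be implemented with queries.

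Strictly separable sets of integer points with $b$ bits are separated by affine functions with integer coefficients of $\poly(d,b)$ bits. In Step 2 of section \ref{app:gainb} we may thus take $\cX_0=\cX$ and $|\ell_1\ell_2|\ge1$, with coefficients of $\poly(d,b)$ bits. Replace $\bar x$ by $\tilde x=\bar x+\lambda U$, where $U$ is independent and uniform on $[-1,1]^p$. For a suitable $\lambda=2^{-\poly(d,b)}$, the signs in Step 2 are unchanged. We regard $U$ as part of the covariate and average over it in each query and in the final predictor. By Jensen's inequality this does not increase the error.

Take $E=\R^p$ and consider
\[
\mathcal F(M)=\E_A\log|M\tilde x|^2-\frac2p\log|\det M| .
\]
Let $e$ be a top right singular vector of $M$. Then $|M\tilde x|\ge\|M\|\,|e\cdot\tilde x|$ and $|\det M|\le\|M\|^p$. The variable $e\cdot\tilde x$ has a density bounded by $\sqrt p/\lambda$, so its density given a cell that is not light is at most $\sqrt p/(\lambda\zeta^2)$. Hence
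\[
\mathcal F(M)\ge2\log(\lambda\zeta^2/\sqrt p)-C\quad\text{for all }M,\qquad \mathcal F(I)\le\poly(d,b).
\]

Start from $M=I$. With $O(p^2)$ queries to $\VSTAT(Cp^4\zeta^{-2})$, estimate $\E_A[\Phi\Phi^\top]$ within $1/(8p)$ in operator norm. If the least estimated eigenvalue is at least $3/(8p)$, then \eqref{eq:forster} holds and we stop. Otherwise we have a unit vector $w$ with $\E_A(w\cdot\Phi)^2\le1/(2p)$. Replace $M$ by $(I+\frac14ww^\top)M$. This changes $\mathcal F$ by
\[
\E_A\log\Big(1+\frac9{16}(w\cdot\Phi)^2\Big)-\frac2p\log\frac54\le\frac9{32p}-\frac2p\log\frac54<-\frac1{7p}.
\]
The procedure therefore stops after $\poly(d,b,\log(1/\eps))$ steps. The proof of Theorem \ref{thm:half} now applies, with output $\hat f_T$. \qed

\end{document}
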